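# How Inconsistent Can Marginal Causal Models Be? Hat Games and the Structural Causal Marginal Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal structural causal models (SCMs) that each fit their data may admit no joint SCM. We determine how large this conflict can be for independent, unconfounded, categorical causes of one outcome, when the levels of each cause may be subdivided. We measure agreement by the largest average correlation that the models' outcomes can have when the models are run on the same individuals. Its infimum equals the value of a hat-guessing game. For a Gaussian outcome that is independent of each cause, the value is exactly $9/(8\pi)$ for any number $m\ge2$ of causes; the upper bound uses the recently proved propeller theorem. For a fair Boolean outcome that is independent of each of two causes, it is $4V-1$, where $V$ is the value of Levine's two-player hat puzzle. We also construct marginal SCMs that are, up to a vanishing error, the most falsifiable ones for their data. In the Gaussian case, random versions with $n$ levels and $k\to\infty$ noise strata reach the worst case if and only if $\log k=o(n)$.

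## 1 Introduction

Consider two research groups studying blood pressure. One randomises patients among many diets, the other among many exercise plans. Neither finds any effect on the distribution of blood pressure. Individual effects may still cancel in the population, so each group proposes a structural causal model (SCM) of how single patients respond. Both models fit the data perfectly. A physician who wants to use both needs to know whether they can describe the same patients.

Gresele et al. (2022) call this the *structural causal marginal problem*. For two Boolean causes and a Boolean outcome, they show that merging can rule out marginal SCMs. They also prove that the two models of weakest counterfactual influence can be merged whenever any two can. They ask which models are easiest to falsify beyond the Boolean setting.

*How strong can falsification by merging become, and which models are most exposed to it?*

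> **Worst-Case Merging Problem:** *Among all marginal SCMs that fit given data, find those farthest from being counterfactually consistent, and determine that distance.*

With Boolean variables, two groups that find no effect can never contradict each other. With many diets, many plans and Gaussian blood pressure, they can. Their models can always be run together so that the two predictions for a patient have correlation $9/(8\pi)\approx0.358$, and no larger constant can be guaranteed.

**Structure and contributions.** After fixing the setting of independent, unconfounded causes (§2), we define a measure of agreement (§3.1) and compute it in an example (§3.2). Allowing levels to be subdivided, we construct asymptotically most falsifiable models (§3.3) and identify the worst case with a hat game (§3.4). We solve this game for Gaussian outcomes and bound it for uniform categorical ones. We then treat random models (§4), limitations (§5) and earlier work (§6), and close with a discussion (§7). Proofs are in the appendices.

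## 2 Marginal and Joint Structural Causal Models

We consider the graph $\{X_1,\dots,X_m\}\to Z$ with $m\ge2$. Write $X=(X_1,\dots,X_m)$, and $X_{-i}$ for all causes except $X_i$. The following is assumed throughout.

**Assumption 1.** The causes are independent of each other and of the noise of $Z$. Each has finitely many *levels*, all of positive probability. The outcome takes values in $\mathbb R^d$, and $\sigma^2:=\mathbb E|Z-\mathbb EZ|^2$ is finite and positive.

A categorical outcome is encoded by its indicator vector. In all inner products we centre the outcome, so that $\mathbb EZ=0$.

The *data* are the laws $P_i$ of $(X_i,Z)$, which share the marginal $P_Z$. We use response functions (Balke & Pearl, 1994). A *marginal SCM* $\mathcal M_i$ for $P_i$ is the law of a random function $F$ on the levels of $X_i$ such that $F(x_i)\sim P_i(\cdot\mid x_i)$ for every $x_i$. Its structural equation is $Z:=F(X_i)$.

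A *joint SCM* is a random function $H$ of all causes, independent of $X$. Its $i$-th *marginal* $H^{(i)}$ is the law of the random function
$$x_i\mapsto H(x_i,X_{-i}).$$
The models $\mathcal M_1,\dots,\mathcal M_m$ are *counterfactually consistent* if some $H$ has $H^{(i)}=\mathcal M_i$ for all $i$. For Boolean variables, these are the linear constraints in §3.1 of Gresele et al. (2022).

A *refinement* of $P_i$ splits each level of $X_i$ into finitely many sub-levels. These share the probability of the original level and keep its conditional law of $Z$. Refinement adds no information about $Z$, but it allows more response functions.

### 2.1 Null Data

We call the data *null* if $Z$ is independent of each $X_i$. Null data are exactly the refinements of data with constant causes.

For null data, every $\mathcal M_i$ is a marginal of the joint SCM $H(x)=F(x_i)$. All these joint SCMs have the same observational and interventional distributions. Any conflict between the $\mathcal M_i$ is therefore purely counterfactual.

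If all variables are Boolean, there is no such conflict. Let $p=\mathbb P(Z=1)$ and $\bar\gamma=2\min(p,1-p)$. Then $\mathcal M_i$ is determined by $\gamma_i=\mathbb P(F(0)\ne F(1))\in[0,\bar\gamma]$. Let a random set $R$ contain $i$ with probability $\gamma_i/\bar\gamma$, and let $U$ be an independent uniform variable on $(0,1)$. Put $H(x)=\mathbb 1\{U<p\}$ if $\sum_{i\in R}x_i$ is even, and $H(x)=\mathbb 1\{U>1-p\}$ otherwise. This $H$ has the required marginals.

## 3 The Worst Case of the Structural Causal Marginal Problem

### 3.1 Distance From Consistency

We extend each marginal model to all causes and make the extensions agree as well as possible.

**Definition 1 (Concordance).** A *reconciliation* of $\mathcal M_1,\dots,\mathcal M_m$ is a tuple $(H_1,\dots,H_m)$ of random functions, jointly independent of $X$, with $H_i^{(i)}=\mathcal M_i$ for all $i$. With $Z_i=H_i(X)$, its *score* is
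$$\binom m2^{-1}\sum_{i<j}\frac{\mathbb E\langle Z_i,Z_j\rangle}{\sigma^2}.\tag{1}$$
The *concordance* $\kappa(\mathcal M_1,\dots,\mathcal M_m)$ is the supremum of the scores.

Each $Z_i$ has law $P_Z$. The terms of (1) are Pearson correlations for a real outcome, and Cohen's kappa coefficients for a categorical one.

Concordance measures the distance to the set of consistent models. Let $W(\mathcal M_i,\mathcal M_i')^2$ be the minimum of $\mathbb E|F(X_i)-F'(X_i)|^2$ over couplings of $F\sim\mathcal M_i$ and $F'\sim\mathcal M'_i$ that are independent of $X_i$.

**Proposition 1.** *The supremum in Defn. 1 is attained, and $\kappa=1$ if and only if the models are counterfactually consistent. Moreover, minimising over all $\mathbb R^d$-valued joint SCMs,*
$$\min_H\sum_{i=1}^m W(\mathcal M_i,H^{(i)})^2=(m-1)\,\sigma^2\,(1-\kappa).$$

### 3.2 Worked-Out Example

Take two causes, each uniform on three levels, and a fair Boolean outcome. Let $\mathcal M_1$ be uniform on the triples of even parity and $\mathcal M_2$ on those of odd parity. The data are null.

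A joint response function would be a $3\times3$ table with all columns even and all rows odd. No such table exists; this is the magic square of Mermin (1990) and Peres (1990). Hence $H_1$ and $H_2$ always differ in at least one cell.

One cell suffices. Draw $H_1$ uniformly among tables with even columns and row parities (odd, odd, even), and flip a fixed cell of the last row to obtain $H_2$. Thus $\kappa=1-2/9=7/9$. We next ask how far $\kappa$ can fall with more levels.

### 3.3 Some Marginal SCMs Are Asymptotically Most Falsifiable

Fix a dataset $P_i$. For each level $t$, choose a measurable $Q_t:(0,1)\to\mathbb R^d$ that sends the uniform law to $P_i(\cdot\mid t)$.

**Definition 2 (Latin model).** Split each level $t$ into $k!$ equally likely sub-levels $(t,\pi)$, indexed by the permutations of $[k]=\{1,\dots,k\}$. The model $\mathcal L_k(P_i)$ has noise $(N,U)$, uniform on $[k]\times(0,1)$, and response function
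$$(t,\pi)\mapsto Q_t\!\left(\frac{\pi(N)-U}{k}\right).\tag{2}$$

The argument of $Q_t$ is uniform for every $\pi$, so the model fits the refined data exactly. It divides the population into $k$ strata, and the treatments rank the strata in every possible order.

**Theorem 1.** *For every $P_1$ there are numbers $\varepsilon_k\to0$ with the following property. Let $\mathcal M_1$ be any marginal SCM for any refinement of $P_1$. Let $m\ge2$, and let $\mathcal M_2,\dots,\mathcal M_m$ be marginal SCMs for any other datasets with the same $P_Z$. Then*
$$\kappa(\mathcal L_k(P_1),\mathcal M_2,\dots,\mathcal M_m)\le\kappa(\mathcal M_1,\mathcal M_2,\dots,\mathcal M_m)+\varepsilon_k .$$

So any collection of models that contradicts some model of $P_1$ with $1-\kappa>\varepsilon_k$ also contradicts the Latin model. Taking suprema over $\mathcal M_2,\dots,\mathcal M_m$ for fixed data gives the same conclusion for falsification by datasets alone.

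### 3.4 Determining the Worst Case

Let $\kappa^*$ be the infimum of $\kappa$ over all refinements of $P_1,\dots,P_m$ and all marginal SCMs for them.

**Definition 3 (Hat game).** There are $m$ players. Independently for each $i$, a hidden type $T_i$ is drawn from the law of $X_i$. Player $i$ then receives a stack of hats $a^i=(a^i_1,\dots,a^i_k)$, drawn i.i.d. from $P_i(\cdot\mid T_i)$. She sees only the other stacks and chooses a position $N_i\in[k]$ in her own. The score is (1) with $Z_i=a^i_{N_i}$. The *value* $v$ is the supremum over $k$ and all measurable strategies.

**Theorem 2.** *For all data, $\kappa^*=v$. Moreover, $\kappa(\mathcal L_k(P_1),\dots,\mathcal L_k(P_m))\to v$ as $k\to\infty$.*

A strategy reconciles arbitrary models. One samples $k$ response functions from each model and lets the other causes select which one applies. The theorem says that, for Latin models, nothing does asymptotically better.

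For two players and fair black or white hats, the game is Levine's puzzle. Let $V$ be the supremum, over finite stacks, of the probability that both players choose black. It is known that $7/20\le V\le81/224$, and conjectured that $V=7/20$ (Buhler et al., 2022).

**Theorem 3.**

*(a) Suppose each $P_i(\cdot\mid x_i)$ is a univariate Gaussian with standard deviation $s_i(x_i)>0$. Put $\bar s_i=\mathbb Es_i(X_i)$. Then*
$$\kappa^*=\frac9{8\pi}\binom m2^{-1}\sum_{i<j}\frac{\bar s_i\bar s_j}{\sigma^2}.$$
*In particular, $\kappa^*=9/(8\pi)$ for null data with a Gaussian outcome and every $m\ge2$.*

*(b) For null data with a fair Boolean outcome and $m=2$,*
$$\kappa^*=4V-1\in[\,2/5,\ 25/56\,].$$
*For every $m\ge2$, the same data give $3/8\le\kappa^*\le4V-1$.*

*(c) For null data with an outcome uniform on $q\ge2$ categories, and every $m\ge2$,*
$$\frac{q+1}{3q^2}\le\kappa^*\le\frac1{q-1}.$$

Part (b) makes the conjecture on Levine's puzzle equivalent to the causal statement $\kappa^*=2/5$. In part (c), two models that fit the same null data may agree on at most about a fraction $2/q$ of individuals, however they are combined. Independent predictions already agree on a fraction $1/q$.

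## 4 Random Instances

Gresele et al. (2022) study random Boolean instances numerically. With many levels, random instances can be analysed directly, and far fewer than $k!$ levels are needed to reach the worst case.

Take null data with each cause uniform on $[n]$, and let $Q$ send the uniform law to $P_Z$. A *random Latin model* draws an independent uniform permutation $\pi_x$ of $[k]$ for each level $x$. It then keeps these fixed and uses the response function
$$x\mapsto Q\big((\pi_x(N)-U)/k\big).$$
For a fair Boolean outcome, even $k$ and $Q=\mathbb 1_{(1/2,1)}$, this is a uniformly random choice among all mechanisms that fit the data with $k$ equally likely noise values.

**Theorem 4.** *Draw independent random Latin models for null data. Let $n\to\infty$ and $k=k(n)\to\infty$.*

*(a) For $m=2$ and any fixed $P_Z$, if $\log k=o(n)$, then $\kappa\to\kappa^*$ in probability.*

*(b) For a univariate Gaussian $P_Z$ and any fixed $m\ge2$, we have $\kappa\to9/(8\pi)$ in probability if and only if $\log k=o(n)$.*

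Part (a) does not follow from Thm. 2, because the $n$ levels may show only a vanishing share of the possible stacks. We prove that a reconciliation gains almost nothing from response functions that it uses on few levels. What remains is a hat strategy with boundedly many hats.

## 5 Limitations and Extensions

**Fixed numbers of levels.** The guarantee $\kappa\ge v$ holds for every number of levels. Its sharpness, and Thm. 1, use refinement. We do not determine the worst case for prescribed domain sizes.

**The Boolean constant.** Thm. 3(b) identifies the two-cause constant with that of Levine's puzzle. It does not improve the known numerical bounds on $V$.

**Other scores.** The proof of Thm. 2 uses only the continuity of the score under $L^2$ perturbations of the $Z_i$. For Boolean outcomes it therefore also applies to $\mathbb P(Z_1=\dots=Z_m=1)$. For fair null data, the worst case of this score is the value of Levine's $m$-player puzzle (see Alon et al., 2023).

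**Confounding.** Our constructions need Asm. 1. We make no claim about dependent or confounded causes.

## 6 Related Work

The closest work after Gresele et al. (2022) is that of Sani et al. (2023). They bound probabilities of causation from merged trials and give information-theoretic conditions under which a second dataset falsifies an SCM. For null data, a second dataset falsifies nothing by itself (§2.1). Janzing (2018) merges distributions using model classes of low VC dimension, and Zeitler & Silva (2022) bound effects using local marginal models. We know of no earlier determination of the worst-case distance from counterfactual consistency.

Several ingredients come from work on hat puzzles. Generating a stack by sampling from a fixed family of functions underlies Alon's upper bound and its extensions (Kariv et al., 2014; Buhler et al., 2022). Identity (3) below and its use with Cauchy–Schwarz are from Heilman & Tamuz (2025). Summing positions modulo $k$ is the idea of Winkler's many-player strategy (see Buhler et al., 2022).

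The constant $9/(8\pi)$ comes from the propeller problem of Khot & Naor (2009). Their conjecture was proved by OpenAI (2026), and Heilman (2026) simplified the proof. We use it only for the Gaussian upper bounds.

Defn. 2 adapts Latin hypercube sampling (McKay et al., 1979). Prop. 1 follows the usual argument for Wasserstein barycentres (Agueh & Carlier, 2011). The second-moment step in Appx. D is a covering argument in the style of El Gamal & van der Meulen (1981).

## 7 Discussion

**Falsifiability and capacity.** Gresele et al. (2022) suggest an analogy between falsifiability and low capacity in learning theory. Thm. 4 gives one precise form of it: random Gaussian models with a growing number of strata are maximally inconsistent exactly when that number is subexponential in the number of levels.

Capacity alone does not order all models, however. For two causes and null data, let $G$ and $G_{x_1}$ be independent draws from an arbitrary $\mathcal M_2$. The joint SCM $H(x)=G(x_2)$ merges $\mathcal M_2$ with the model of constant response functions. The joint SCM $H(x)=G_{x_1}(x_2)$ merges it with the model of independent potential outcomes. Both of these extremes are thus consistent with every $\mathcal M_2$.

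**Concluding remarks.** Models that no experiment separates can be far from counterfactually consistent. Their conflict nevertheless has an exact limit, and the reconciliations that approach this limit need only samples from each model.

## A Proof of Prop. 1

A reconciliation is a probability law on a finite-dimensional space, and the marginal constraints are weakly closed. Each coordinate $H_i(x)$ has law at most $P_Z/\mathbb P(X=x)$. The reconciliations therefore form a weakly compact set with uniformly integrable second moments, so the supremum is attained.

Let $\bar H=\frac1m\sum_iH_i$. Expanding squares gives
$$\sum_i\mathbb E|Z_i-\bar H(X)|^2=(m-1)\sigma^2(1-\text{score}).$$
So the score is $1$ exactly when $H_1=\dots=H_m$ almost surely. This proves the criterion for consistency.

The pair $\big(H_i(\cdot,X_{-i}),\bar H(\cdot,X_{-i})\big)$ couples $\mathcal M_i$ with $\bar H^{(i)}$. This proves "$\le$" in the stated formula.

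Conversely, take any $H$ for which the distances are finite. Let $K_i$ be the transition kernel of an optimal coupling from $H^{(i)}$ to $\mathcal M_i$. For each $x_{-i}$, draw $H_i(\cdot,x_{-i})$ from $K_i$ applied to $H(\cdot,x_{-i})$. This is a reconciliation with $\mathbb E|Z_i-H(X)|^2=W(\mathcal M_i,H^{(i)})^2$. Since the mean minimises the sum of squared distances, "$\ge$" follows. ∎

## B Proofs of Thms. 1 and 2

We write $\|\cdot\|$ for the $L^2$ norm. We use four lemmas, proved in Appx. B.1.

**Lemma 1 (Ranks).** *Let $T$ have the law of $X_i$, let $V_1,\dots,V_k$ be uniform on $(0,1)$, and let $(N,U)$ be uniform on $[k]\times(0,1)$, all independent. Let $\pi(l)$ be the rank of $V_l$. Then*
$$\delta_k:=\big\|Q_T(V_N)-Q_T\big((\pi(N)-U)/k\big)\big\|\to0.$$

**Lemma 2 (Recovering the noise).** *Suppose that in a reconciliation $\mathcal M_i$ is a Latin model, or a realisation of a random one. On an enlarged probability space there is a random table $x_{-i}\mapsto(N_i,U_i)(x_{-i})$ such that:*

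- *$H_i(\cdot,x_{-i})$ is the response function with noise $(N_i,U_i)(x_{-i})$;*
- *the table and the reconciliation are jointly independent of $X$;*
- *$(N_i,U_i)(X_{-i})$ is uniform.*

**Lemma 3 (Selection).** *For each $i$, let $F^i_1,\dots,F^i_k$ be possibly dependent random functions, each of law $\mathcal M_i$, and let $c_i$ be a random map on the levels of $X_i$. Suppose the $m$ tuples $(F^i_1,\dots,F^i_k,c_i)$ are independent of each other and of $X$. If $N_i(x_{-i})\in[k]$ is a function of $(c_j(x_j))_{j\ne i}$, then $H_i(x)=F^i_{N_i(x_{-i})}(x_i)$ defines a reconciliation.*

**Lemma 4 (Side information).** *Attach to each stack $a^j$ a random vector $\xi_j$, the pairs $(a^j,\xi_j)$ being independent. Let $\omega$ be independent of all pairs. If each $N_i$ is a function of $\omega$ and $(a^j,\xi_j)_{j\ne i}$, the score is at most $v$.*

**Proof of Thm. 1.** Take a reconciliation $(H_1,\dots,H_m)$ of $\mathcal L_k(P_1),\mathcal M_2,\dots,\mathcal M_m$. Let $(N,U)$ be the table for $H_1$ from Lemma 2. Let $X_1$ now denote the cause of $\mathcal M_1$, and let $t(x_1)$ be the original level containing $x_1$.

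Independently, draw i.i.d. pairs of random functions $(F_l,V_l)$, $l\in[k]$, such that $F_l\sim\mathcal M_1$, each $V_l(x_1)$ is uniform, and
$$F_l(x_1)=Q_{t(x_1)}(V_l(x_1)).$$
To do so, draw $V_l(x_1)$ from the conditional law of a uniform variable given its image under $Q_{t(x_1)}$. Let $\pi_{x_1}$ be the ranks of $V_1(x_1),\dots,V_k(x_1)$, and put $\phi(x_1)=(t(x_1),\pi_{x_1})$. Define
$$H_1'(x)=F_{N(x_{-1})}(x_1),\qquad H'_j(x)=H_j(\phi(x_1),x_{-1})\quad(j\ge2).$$

The index $N(X_{-1})$ is independent of the $F_l$, so $H'_1$ has first marginal $\mathcal M_1$. The variable $\phi(X_1)$ has the law of the cause of the Latin model. It is independent of $X_{-1}$, the old reconciliation and its table. Hence $H'_j$ has $j$-th marginal $\mathcal M_j$, and $H'$ is a reconciliation.

Compare its outcomes with those of the old reconciliation at $(\phi(X_1),X_{-1})$. Only the first differs, and by Lemma 1 it differs by $\delta_k$ in $L^2$. By Cauchy–Schwarz, the scores differ by at most $\varepsilon_k:=\delta_k/\sigma$. ∎

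**Proof of Thm. 2.** *Lower bound.* Fix a strategy with $k$ hats, and marginal SCMs for any refinements. Draw $F^i_1,\dots,F^i_k$ i.i.d. from $\mathcal M_i$, and put $c_i(x_i)=(F^i_l(x_i))_{l\in[k]}$. The stacks $c_1(X_1),\dots,c_m(X_m)$ have exactly the joint law in Defn. 3. Lemma 3 turns the strategy into a reconciliation with the same score. Thus $\kappa^*\ge v$.

*Upper bound.* Take any reconciliation of the Latin models, and apply Lemma 2 for every $i$. Generate the cause $X_i=(T_i,\pi_i)$ by letting $\pi_i$ be the ranks of independent uniform variables $V^i_1,\dots,V^i_k$. Put $a^i_l=Q_{T_i}(V^i_l)$, using the maps $Q_t$ of $P_i$. These stacks have the law in Defn. 3.

The choices $N_i(X_{-i})$ form a strategy as in Lemma 4, with $\xi_j=X_j$ and with the tables as $\omega$. Its score is at most $v$.

The pair $(N_i,U_i)(X_{-i})$ is uniform and independent of $(T_i,V^i)$. By Lemma 1, $\|Z_i-a^i_{N_i}\|\le\delta_k$, where $\delta_k$ is now the maximum over the $m$ datasets. Both variables have norm $\sigma$. The reconciliation therefore has score at most $v+2\delta_k/\sigma$. ∎

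### B.1 Proofs of Lemmas 1–4

*Lemma 1.* Given $T$, both arguments of $Q_T$ are uniform. Their difference tends to zero in probability by the Glivenko–Cantelli theorem. This proves the claim if each $Q_t$ is bounded and uniformly continuous. Such maps are dense in $L^2$. Since both arguments are uniform, changing each $Q_t$ by at most $\epsilon$ in $L^2$ changes $\delta_k$ by at most $2\epsilon$. ∎

*Lemma 2.* Let $K$ be a regular conditional law of the noise given the response function. For each $x_{-i}$, draw the table entry from $K$ applied to $H_i(\cdot,x_{-i})$. This is well defined, since the law of that function is at most $\mathcal M_i/\mathbb P(X_{-i}=x_{-i})$. As $H_i(\cdot,X_{-i})\sim\mathcal M_i$, the entry at $X_{-i}$ has the original noise law. ∎

*Lemma 3.* The index $N_i(X_{-i})$ is independent of $(F^i_l)_{l\in[k]}$. The selected function therefore has law $\mathcal M_i$. ∎

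*Lemma 4.* Without changing the joint law, write $\xi_j$ as a measurable function of $a^j$ and an independent uniform variable $\omega_j$. Conditional on $(\omega,\omega_1,\dots,\omega_m)$, the choices form an ordinary strategy. ∎

## C Proof of Thm. 3

By Thm. 2, it suffices to bound $v$. We use one external theorem.

**Propeller theorem** (OpenAI, 2026; Heilman, 2026). *For a standard Gaussian vector $g\in\mathbb R^k$ and any finite measurable partition $(E_r)$ of $\mathbb R^k$,*
$$\sum_r\big|\mathbb E[g\,\mathbb 1\{g\in E_r\}]\big|^2\le\frac9{8\pi}.$$

**Upper bounds.** Fix two players, and condition on their types and on all other stacks. They then play a two-player strategy $I=I(b)$, $J=J(a)$ on independent stacks $a,b$. Independence gives
$$\mathbb E\langle a_I,b_J\rangle=\sum_{l,r}\big\langle\mathbb E[a_l\mathbb 1\{J=r\}],\ \mathbb E[b_r\mathbb 1\{I=l\}]\big\rangle.\tag{3}$$
By Cauchy–Schwarz, this is at most
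$$\Big(\sum_{l,r}|\mathbb E[a_l\mathbb 1\{J=r\}]|^2\Big)^{1/2}\Big(\sum_{l,r}|\mathbb E[b_r\mathbb 1\{I=l\}]|^2\Big)^{1/2}.\tag{4}$$

(a) Write $a_l=\mu+sg_l$ and $b_r=\mu'+s'g'_r$, with $g,g'$ independent standard Gaussian vectors. Since $\mathbb Eg_I=\mathbb Eg'_J=0$,
$$\mathbb E[a_Ib_J]=\mu\mu'+ss'\,\mathbb E[g_Ig'_J]\le\mu\mu'+ss'\frac9{8\pi}.$$
Here we applied (4) to $g,g'$ and used the propeller theorem. The types are independent and $\mathbb EZ=0$, so averaging gives the bound $\frac9{8\pi}\bar s_i\bar s_j$.

(b) Code the colours as $\pm1$. Each chosen hat is fair, so $\mathbb E[a_Ib_J]=4\mathbb P(a_I=b_J=1)-1$. Hence $v\le4V-1$, with equality for $m=2$. The numerical interval follows from the cited bounds on $V$.

(c) The centred indicator vector has covariance matrix at most $1/q$ times the identity, and so does the whole stack. Bessel's inequality gives $\sum_l|\mathbb E[a_l\mathbb 1_E]|^2\le\mathbb P(E)/q$ for every event $E$. So (4) is at most $1/q$. Dividing by $\sigma^2=1-1/q$ gives the claim.

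**Lower bounds.** Index the hats by $\mathbb Z_k$. Give each stack a *pointer* $S_i\in\mathbb Z_k$ by a rule that commutes with cyclic shifts. Random tie-breaking is allowed by Lemma 4. Then $S_i$ is uniform and independent of the rotated stack $(a^i_{S_i+t})_t$. Put $e^i_t=\mathbb Ea^i_{S_i+t}$.

Player $i$ chooses $N_i=-\sum_{j\ne i}S_j$. The offset $N_i-S_i=-\sum_jS_j$ is the same for all players. It is uniform and independent of the rotated stacks, which are independent of each other. Hence, for all $i\ne j$,
$$\mathbb E\langle a^i_{N_i},a^j_{N_j}\rangle=\frac1k\sum_{t\in\mathbb Z_k}\langle e^i_t,e^j_t\rangle.\tag{5}$$

(a) Take $k=3$ and point to the largest hat. The expected maximum of three independent standard Gaussians is $M=3/(2\sqrt\pi)$. So $e^i_0=\bar s_iM$ and, by symmetry, $e^i_1=e^i_2=-\bar s_iM/2$. Then (5) equals $\bar s_i\bar s_jM^2/2=\frac9{8\pi}\bar s_i\bar s_j$.

(b) Take $k=3$. A nonconstant stack has a unique $S$ with $a_S=1$ and $a_{S+1}=-1$. For a constant stack, choose $S$ uniformly. Then $(e_0,e_1,e_2)=(3/4,-3/4,0)$, and (5) equals $3/8$.

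(c) Number the categories $1,\dots,q$, take $k=2$, and point to the larger hat. It has category $z$ with probability $(2z-1)/q^2$. So $e_1=-e_0$ and
$$|e_0|^2=\sum_{z=1}^q\frac{(2z-1-q)^2}{q^4}=\frac{q^2-1}{3q^3}.$$
Dividing by $\sigma^2$ gives $(q+1)/(3q^2)$. ∎

## D Proof of Thm. 4

We use the following lemma, proved in Appx. D.1.

**Lemma 5.** *Let $\lambda$ be a centred, finitely supported law on $\mathbb R^d$. Let $w$ be the supremum of $\mathbb E\langle a_I,b_J\rangle$ over two-player strategies with i.i.d. hats of law $\lambda$. Let all $F_l(x)$ and $G_r(y)$, for $l,r\in[k]$ and $x,y\in[n]$, be i.i.d. with law $\lambda$. Put*
$$\Phi=\max_{I,J:[n]\to[k]}\ \frac1{n^2}\sum_{x,y}\langle F_{I(y)}(x),G_{J(x)}(y)\rangle.$$
*If $k\to\infty$ and $\log k=o(n)$, then $\limsup\mathbb E\Phi\le w$.*

Throughout, generate the permutation of model $i$ at level $x$ as the ranks of independent uniform variables $V^i_1(x),\dots,V^i_k(x)$.

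**Proof of (a).** Since $\kappa\ge\kappa^*$ always, it suffices to show $\limsup\mathbb E\kappa\le\kappa^*$.

Fix $\epsilon>0$. Let $\psi(Z)$ be the conditional expectation of $Z$ on a finite partition of $\mathbb R^d$, chosen so that $\|Z-\psi(Z)\|\le\epsilon$. Let $\lambda$ be the law of $\psi(Z)$. A strategy for hats $\psi(a_l)$ is also a strategy for hats $a_l$. By Thm. 2, $w\le\sigma^2\kappa^*+2\sigma\epsilon$.

Put $F_l(x)=\psi(Q(V^1_l(x)))$ and $G_r(y)=\psi(Q(V^2_r(y)))$. For each realisation of the models, choose an optimal reconciliation and apply Lemma 2. Conditional on all the $V$'s and on $X_1$, the pair $(N_1,U_1)(X_2)$ is uniform. Averaging also over the models, Lemma 1 gives
$$\|Z_1-F_{N_1(X_2)}(X_1)\|\le\delta_k+\epsilon,$$
and likewise for $Z_2$. Conditional on the $V$'s and the tables, the expected inner product of the two approximations is at most $\Phi$. Therefore
$$\sigma^2\,\mathbb E\kappa\le\mathbb E\Phi+2\sigma(\delta_k+\epsilon).$$
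Apply Lemma 5 and let $\epsilon\to0$. ∎

**Proof of (b).** *Sufficiency.* A reconciliation of $m$ models gives one of each pair, by absorbing the other causes into the noise. So $\kappa$ is at most the average of the pairwise concordances. If $\log k=o(n)$, these tend to $9/(8\pi)$ by part (a). Thm. 3(a) gives the matching lower bound.

*Necessity.* Suppose $\log k\ge Rn$ along a subsequence, for some $R>0$. Normalise $P_Z$ to be standard Gaussian. We select triples of strata whose outcomes are negatively correlated.

For $0<\rho<1/2$, let $\Sigma$ be the $3\times3$ matrix with unit diagonal and off-diagonal entries $-\rho$. Its eigenvalues are $1+\rho$, $1+\rho$ and $1-2\rho$. Let $f$ be the density of $\mathcal N(0,\Sigma)$ relative to $\mathcal N(0,I_3)$. Under the latter law,
$$C:=\mathbb Ef^2=(1-\rho^2)^{-1}(1-4\rho^2)^{-1/2}.$$
Fix $\rho$ so small that $\log C<R$.

Consider one model, and put $g_l(x)=Q(V_l(x))$. Define a random measure on triples of distinct indices by
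$$\nu(l_0,l_1,l_2)=\frac1{k(k-1)(k-2)}\prod_{x=1}^nf\big(g_{l_0}(x),g_{l_1}(x),g_{l_2}(x)\big).$$
Its expected total mass is $1$. Let $\nu_0,\nu_1,\nu_2$ be its marginals.

The quantity $k\nu_t(l)$ is an average of the products above over ordered pairs of other indices. Each product has second moment $C^n$, and conditional mean $1$ given $g_l$. Products with disjoint pairs are conditionally independent. Two random pairs overlap with probability at most $4/(k-1)$. Thus
$$\mathbb E\big(k\nu_t(l)-1\big)^2\le\frac{4C^n}{k-1}=:\theta^2\to0.$$

We now make the marginals exactly uniform. Multiply $\nu(l_0,l_1,l_2)$ by $\prod_t\min\{1,1/(k\nu_t(l_t))\}$. This removes mass at most $\sum_{t,l}(\nu_t(l)-1/k)_+$, whose expectation is at most $3\theta$. All marginals are now at most $1/k$. Their three deficits have the same total mass $\Delta$, with $\mathbb E\Delta\le3\theta$. If $\Delta>0$, add the product of the deficits divided by $\Delta^2$. We obtain a probability measure $\tilde\nu$ on $[k]^3$ with uniform marginals and $\mathbb E\|\tilde\nu-\nu\|_1\le6\theta$.

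Independently for each model $i$, draw $(l_0,l_1,l_2)\sim\tilde\nu$ and a uniform $U$. Conditional on the $V$'s, the three response functions with noises $(l_t,U)$ each have law $\mathcal M_i$. Apply Lemma 3 to them, with $c_i(x)=(g_{l_t}(x))_{t\in\mathbb Z_3}$ and the largest-hat strategy of Appx. C.

Now average over the $V$'s as well. The stacks $c_i(X_i)$ are independent, and each of their coordinates is standard Gaussian. Under the weights $\nu$, a stack would have law exactly $\mathcal N(0,\Sigma)$. Its actual law is therefore within $6\theta$ of this in total variation. By Lemma 1, $Z_i$ is within $\delta_k$ in $L^2$ of the chosen hat. By uniform integrability, the expected score converges to the score of the strategy on $\mathcal N(0,\Sigma)$ stacks.

Such a stack can be written as
$$\sqrt{1+\rho}\,(h-\bar h\mathbf 1)+\sqrt{1-2\rho}\,\bar h\mathbf 1,$$
where $h$ is standard Gaussian in $\mathbb R^3$ and $\bar h$ is its coordinate average. So each $e_t$ in (5) is multiplied by $\sqrt{1+\rho}$. Along the subsequence,
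$$\liminf\mathbb E\kappa\ge(1+\rho)\frac9{8\pi}.$$
Since $\kappa$ is bounded, it does not converge to $9/(8\pi)$ in probability. ∎

### D.1 Proof of Lemma 5

Rescale so that $\lambda$ is supported in the unit ball, and put $\eta=(\log k)/n$. Given $I$ and $J$, define the *scale* $s(x)$ as the integer $s\ge0$ with
$$2^{-s-1}<|J^{-1}(J(x))|/n\le2^{-s}.$$
Define $t(y)$ from $I$ in the same way. Fix $s_0\ge1$ and partition $[n]^2$ into:

- the *core* $\{s(x)<s_0,\ t(y)<s_0\}$;
- the blocks $\{s(x)=s,\ t(y)\le s\}$ for $s\ge s_0$;
- the blocks $\{t(y)=s,\ s(x)<s\}$ for $s\ge s_0$.

We bound their contributions to the normalised sum, uniformly in $I$ and $J$.

**One block.** Consider a block of the first kind at scale $s$. It is described by the restriction of $J$ to $\{s(x)=s\}$ and that of $I$ to $\{t(y)\le s\}$. Suppose these partial maps take $u$ and $u'$ values. Both numbers are at most $2^{s+1}$, and we may assume both are positive. For given $s,u,u'$, the number of such pairs of partial maps is at most
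$$k^{u+u'}(u+1)^n(u'+1)^n\le k^{u+u'}4^{(s+2)n}.$$

Fix one pair and condition on $F$. The block contributes $\sum_{r,y}\langle c_{r,y},G_r(y)\rangle$. This sum has at most $un$ terms, with $|c_{r,y}|\le2^{-s}/n$. By Hoeffding's inequality, it exceeds
$$b(s,u,u'):=\Big(2u\,4^{-s}\big[(u+u')\eta+3(s+2)\big]\Big)^{1/2}$$
with probability at most $k^{-(u+u')}e^{-3(s+2)n}$.

There are at most $4^{s+1}$ choices of $(u,u')$. By a union bound, all these inequalities hold simultaneously except with probability at most
$$\sum_{s\ge0}\big(16e^{-3}\big)^{(s+2)n}\to0.$$

**Summing the blocks.** For given $I,J$, let $u_s,u'_s$ be the two counts at scale $s$. The fibres of $J$ are disjoint, so $\sum_s2^{-s}u_s\le2$. The number $u'_s$ counts the fibres of $I$ of scale at most $s$, so summing a geometric series gives $\sum_s2^{-s}u'_s\le4$. By Cauchy–Schwarz,
$$\begin{aligned}
\sum_{s\ge s_0}b(s,u_s,u'_s)&\le\Big(\sum_s2^{1-s}u_s\Big)^{1/2}\Big(6\eta+3\sum_{s\ge s_0}(s+2)2^{-s}\Big)^{1/2}\\
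&\le2\sqrt{6\eta+6(s_0+3)2^{-s_0}}.
\end{aligned}$$
The same bound holds for the blocks of the second kind, with the roles of $F$ and $G$ exchanged.

**The core.** Put $L=2^{s_0}$ and take $n$ so large that $k\ge L$. There are at most $k^L=e^{o(n)}$ tuples $(l_1,\dots,l_L)$ of distinct indices. By Hoeffding's inequality and a union bound, the following holds with probability tending to one. For every such tuple, the empirical law of $(F_{l_1}(x),\dots,F_{l_L}(x))$ over $x\in[n]$ is within $o(1)$ of $\lambda^{\otimes L}$ in total variation, uniformly in the tuple. The same holds for $G$.

On the core, $I$ and $J$ each take at most $L$ values. Extend these to tuples $(l_1,\dots,l_L)$ and $(r_1,\dots,r_L)$ of distinct indices. We define a randomised strategy with $L+1$ hats.

The player who sees $a$ draws $x$ uniformly among the levels with $(F_{l_1}(x),\dots,F_{l_L}(x))=(a_1,\dots,a_L)$. If $s(x)<s_0$, he chooses the position $j$ with $r_j=J(x)$. Otherwise, or if no such $x$ exists, he chooses position $L+1$. The other player acts symmetrically.

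Neither player looks at position $L+1$, so choosing it contributes zero in expectation. If the first $L$ hats of the two stacks had the empirical laws above, the payoff would equal the contribution of the core. With the true product laws, the payoff differs from this by $o(1)$, and it is at most $w$. So the core contributes at most $w+o(1)$.

**Conclusion.** With probability tending to one,
$$\Phi\le w+o(1)+4\sqrt{6\eta+6(s_0+3)2^{-s_0}}.$$
Since $|\Phi|\le1$ and $\eta\to0$, letting first $n\to\infty$ and then $s_0\to\infty$ proves the lemma. ∎
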